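# Ball Covariance and Independence: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Ball Covariance measures the dependence between random objects in two separable Banach spaces. Pan et al. (2020) showed that, with strictly positive weights, it vanishes only under independence, provided that either the spaces are finite dimensional and the joint law has product support, or the joint law is a mixture of a discrete law and a law with a continuous density relative to a Gaussian measure. We give a short proof of this theorem that needs no covering or differentiation theorem. (i) The finite-dimensional case follows from a pigeonhole argument and a grid, and the support condition is not needed. (ii) The mixture case follows by inspecting atoms, and continuity of the density is not needed when the discrete part has positive mass. Separately, we treat the boundary case in which the discrete part is absent and the density is continuous.

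**KEYWORDS:** Ball covariance; Gaussian measure; Hoeffding's dependence measure; Independence; Pigeonhole principle.

## 1. Introduction

Curves, shapes and other complex data are often compared through their pairwise distances. A dependence measure built from distances can support an omnibus test only if it is positive under dependence. Distance covariance (Székely, Rizzo, and Bakirov 2007) has this property, under a moment condition, in spaces of strong negative type (Lyons 2013). To reach other spaces, Pan et al. (2020) introduced Ball Covariance, which compares the joint law with the product of its marginals on products of balls. It is closely related to the statistic of Heller, Heller, and Gorfine (2013).

Two obstacles arise in proving that Ball Covariance detects dependence. First, balls need not determine a measure on a metric space (Davies 1971; see van Delft 2026 for a recent account). They do in a separable Banach space (Preiss and Tišer 1991), but that result uses all balls, whereas Ball Covariance sees only those centered in the support. Second, the two radii are drawn jointly and cannot be chosen freely. The same feature allows the measure of Hoeffding (1948) to vanish under dependence, even with continuous marginals (Yanagimoto 1970).

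Pan et al. (2020, Theorem 2.1.1) obtained the independence-zero equivalence under either of two conditions, recalled in Remark 2.1.1. By their account, the proof rests on a covering theorem and on Dynkin systems. The closest later result we know is that of Wang et al. (2021, Theorem 2). It concerns directionally limited metrics, and mixtures of discrete laws with laws whose distance vectors have continuous densities.

In this article, we avoid covering a set by balls altogether. In finite dimensions, it is enough to find in each cell of a grid *one* product of balls that captures a fixed fraction of the mass. A product of balls determined by two random points of the cell does this on average, and such products are exactly the ones that Ball Covariance controls. For mixtures with a discrete part, balls of radius zero suffice.

Section 2 contains the complete proof of the theorem of Pan et al., under weaker hypotheses. Section 3 adds the boundary case of a mixture with no discrete part, and Section 4 concludes. The appendix serves Section 3 only.

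## 2. The Independence-Zero Equivalence

### 2.1. Ball Covariance

Let $\mathscr X$ and $\mathscr Y$ be separable real Banach spaces, and give $\mathscr X\times\mathscr Y$ the maximum norm. Let $(X,Y)$ have Borel law $\theta$ with marginals $\mu$ and $\nu$, and put $\pi=\mu\otimes\nu$. We write $S_\theta$ for the support of $\theta$, and $\bar B(x,r)$ for a closed ball. For $w=(x,y)$ and $w'=(x',y')$, define the *rectangle*
$$R(w,w')=\bar B(x,\|x'-x\|)\times\bar B(y,\|y'-y\|).$$

**Definition 2.1.1** (Pan et al. 2020). For strictly positive measurable weights $\omega_1,\omega_2$,
$$\mathbf{BCov}^2_\omega(X,Y)=\iint\big[\theta(R(w,w'))-\pi(R(w,w'))\big]^2\,\omega_1(x,x')\,\omega_2(y,y')\,\theta(dw)\,\theta(dw').$$

Independence clearly gives $\mathbf{BCov}_\omega(X,Y)=0$. Call a set $R$ *balanced* if $\theta(R)=\pi(R)$. Since the weights are positive, $\mathbf{BCov}_\omega(X,Y)=0$ means that
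$$R(w,w')\text{ is balanced for }\theta\otimes\theta\text{-almost every }(w,w').\tag{1}$$

**Theorem 2.1.1.** *$\mathbf{BCov}_\omega(X,Y)=0$ implies $\theta=\mu\otimes\nu$ in each of the following cases.*

(a) *$\mathscr X$ and $\mathscr Y$ are finite dimensional.*

(b) *$\theta=a_1\theta_d+a_2\theta_a$ with $a_1>0$ and $a_2\ge0$, where $\theta_d$ is a discrete probability measure and $\theta_a$ is a probability measure absolutely continuous with respect to a Gaussian measure $\gamma$ on $\mathscr X\times\mathscr Y$.*

**Remark 2.1.1.** Pan et al. (2020) assume in addition that $S_\theta=S_\mu\times S_\nu$ in (a), and that $a_2>0$ and $d\theta_a/d\gamma$ is continuous in (b). Their theorem is therefore contained in Theorem 2.1.1.

### 2.2. Finite-Dimensional Case

The only geometric input is that a random rectangle has mass bounded below on average, whatever the law.

**Proposition 2.2.1** (Three-point property). *If $\mathscr X$ and $\mathscr Y$ are finite dimensional, there is $c>0$, depending only on the spaces, such that any iid $W_1,W_2,W_3$ in $\mathscr X\times\mathscr Y$ satisfy*
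$$P\{W_2\in R(W_1,W_3)\}\ge c.$$

*Proof.* Partition the unit sphere of $\mathscr X$ into finitely many sets of diameter at most $1$. Color a nonzero vector by the set containing its direction, and give $0$ a color of its own. If $u$ and $v$ have the same color, then
$$\|u+v\|\ge\|u\|.\tag{2}$$
Indeed, if $u=ae$ and $v=be'$ with $a,b>0$ and unit vectors satisfying $\|e-e'\|\le1$, then $\|(a+b)e+b(e'-e)\|\ge a$. Color $\mathscr Y$ likewise, and color $\mathscr X\times\mathscr Y$ by pairs of colors. Let $k$ be the number of such pairs, and put $n=2^k+1$.

Take any points $w_1,\dots,w_n$, not necessarily distinct. Let $I_j$ be the set of colors of the vectors $w_j-w_i$, $i<j$. There are only $2^k$ sets of colors, so $I_i=I_j$ for some $i<j$. The color of $w_j-w_i$ then belongs to $I_i$, so it is the color of $w_i-w_h$ for some $h<i$. Applying (2) in each coordinate gives $w_i\in R(w_h,w_j)$.

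Thus, for an iid sample of size $n$, at least one of the $\binom n3$ equally likely events $\{W_i\in R(W_h,W_j)\}$, $h<i<j$, always occurs. Take $c=1/\binom n3$. ∎

*Proof of Theorem 2.1.1(a).* Suppose that $\theta\ne\pi$. Then $t\theta-\pi$ is positive on some Borel set for some $t\in(0,1)$. By the Hahn decomposition and inner regularity, there is a closed set $K$ such that $\theta(K)>0$ and $\pi\le t\theta$ on all Borel subsets of $K$. Every balanced $R$ satisfies
$$\theta(R\cap K)\le\theta(R)=\pi(R)\le t\,\theta(R\cap K)+\pi(R\setminus K),$$
and hence
$$(1-t)\,\theta(R\cap K)\le\pi(R\setminus K).\tag{3}$$

Fix a grid that partitions $\mathscr X\times\mathscr Y$ into translates of a half-open parallelepiped of diameter $1$, and scale it by $\delta>0$. A closed ball of radius $\delta$ meets at most $N$ cells, where by scaling $N$ does not depend on $\delta$.

For each cell $Q$ with $\theta(K\cap Q)>0$, draw $W_1,W_3$ independently from $\theta$ conditioned on $K\cap Q$. By (1), the rectangle $R(W_1,W_3)$ is almost surely balanced. By Proposition 2.2.1, its mass under the conditioned law has mean at least $c$. Hence there is a balanced rectangle $R_Q$, determined by two points of $K\cap Q$, with
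$$\theta(R_Q\cap K)\ge c\,\theta(K\cap Q).$$

Every point of $R_Q$ is within $\delta$ of its center, which lies in $K\cap Q$. So the rectangles $R_Q$ lie in $K_\delta=\{w:\operatorname{dist}(w,K)\le\delta\}$, and no point belongs to more than $N$ of them. Summing (3) over the cells gives
$$(1-t)\,c\,\theta(K)\le\sum_Q\pi(R_Q\setminus K)\le N\,\pi(K_\delta\setminus K).$$
Since $K$ is closed, the right side tends to $0$ as $\delta\downarrow0$. This is a contradiction. ∎

**Remark 2.2.1.** Both devices in Proposition 2.2.1 are classical. Partitions into narrow cones appear in the nearest-neighbor theory of Stone (1977), and (2) is the monotonicity property of thin cones (see Swanepoel 2017, Section 8.1). The pigeonhole step is the usual lower bound for the chromatic number of shift graphs (Erdős and Hajnal 1968), in the spirit of Erdős and Szekeres (1935).

### 2.3. Mixture Case

A Gaussian measure with an atom is a point mass, because every continuous linear functional then has a degenerate normal law. Write $\gamma_1,\gamma_2$ for the marginals of $\gamma$.

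*Proof of Theorem 2.1.1(b).* If $w$ is an atom of $\theta$, then $(w,w)$ is an atom of $\theta\otimes\theta$. Since $R(w,w)=\{w\}$, (1) gives
$$\theta\{w\}=\pi\{w\}\quad\text{for every atom }w\text{ of }\theta.\tag{4}$$
If $\theta$ is discrete, it follows that $\theta\le\pi$, and so $\theta=\pi$.

Otherwise $a_2>0$ and $\gamma$ is not a point mass, so one of its marginals, say $\gamma_1$, has no atoms. Let $A$ be a countable set carrying the first marginal of $\theta_d$. Then $\theta_a(A\times\mathscr Y)=0$, so the restriction of $\theta$ to $A\times\mathscr Y$ is the discrete measure $a_1\theta_d$. By (4), it is dominated by the restriction of $\pi$. Both restrictions have mass $\mu(A)=a_1$, so they are equal.

Taking second marginals shows that $\theta_d$ has second marginal $\nu$. Since $a_2>0$, so does $\theta_a$. Thus $\nu$ is both discrete and absolutely continuous with respect to $\gamma_2$. This forces $\gamma_2$, and hence $\nu$, to be a point mass. A constant $Y$ is independent of $X$. ∎

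**Remark 2.3.1.** The weights must be positive on the diagonal too, as Definition 2.1.1 requires. If $X=Y$ is a fair Bernoulli variable and $\omega_1(x,x')=\omega_2(x,x')=|x-x'|$, the integral in that definition is zero.

## 3. Laws Without a Discrete Part

### 3.1. Continuous Densities

Pan et al. require both mixture coefficients to be positive, so Section 2 proves their theorem as stated. The case $a_1=0$ is nevertheless natural for functional data, and we now cover it as well.

**Theorem 3.1.1.** *Let $\theta$ have a continuous density $f\ge0$ with respect to a Gaussian measure $\gamma$ on $\mathscr X\times\mathscr Y$. Then $\mathbf{BCov}_\omega(X,Y)=0$ implies $\theta=\mu\otimes\nu$.*

From now on, balls have positive radii. We use the following consequence of dominated convergence.

**(L)** If the centers and radii of a sequence of balanced rectangles converge to those of $B\times C$, and the spheres bounding $B$ and $C$ are null for $\mu$ and $\nu$ respectively, then $B\times C$ is balanced.

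For a fixed center, all but countably many spheres are null. We also need two lemmas.

**Lemma 3.1.1.** *Let $\gamma$ be a centered Gaussian measure with full support, and let $U\subset\mathscr X$ be open. Let $\varphi:U\times\mathscr Y\to\mathbb R$ be lower semicontinuous, bounded below and $\gamma$-integrable. If $\int_{A\times\mathscr Y}\varphi\,d\gamma=0$ for every closed ball $A\subset U$, then the same holds for every Borel set $A\subset U$.*

*Proof.* Let $\Phi(x)$ be the conditional mean of $\varphi$ under $\gamma$, given the first coordinate. It suffices to show that $\Phi\le0$ almost everywhere on $U$. For then $\Phi=0$ almost everywhere on each closed ball in $U$, and countably many such balls cover $U$.

If $\gamma=\gamma_1\otimes\gamma_2$, then $\Phi(x)=\int\varphi(x,y)\gamma_2(dy)$ is lower semicontinuous by Fatou's lemma. If it were positive at a point, its integral over a small ball would be positive, contrary to the hypothesis. Appendix A.2 adapts this argument to correlated coordinates. ∎

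**Lemma 3.1.2.** *If $\theta$ is as in Theorem 3.1.1 and (1) holds, then $S_\gamma=S_{\gamma_1}\times S_{\gamma_2}$.*

This is automatic when $\gamma$ has full support or is a product measure. The remaining case is proved in Appendix A.3.

*Proof of Theorem 3.1.1.* The support of a Gaussian measure is a closed affine subspace. By Lemma 3.1.2, after translating and passing to subspaces, we may assume that $\gamma$ is centered with full support. We may also assume that neither space is $\{0\}$.

Let $U$ and $V$ be open balls such that $f$ is positive and bounded on $U\times V$. Then $U\times V\subset S_\theta$, so by (1) the pairs giving balanced rectangles are dense in $(U\times V)^2$. By (L),
$$\theta(A\times C)=\mu(A)\nu(C)\tag{5}$$
for closed balls $A\subset U$ and $C\subset V$ with null spheres. Approximating the radii from above removes the condition on the spheres.

Fix a closed ball $C\subset V$, and set $\varphi(x,y)=f(x,y)\{\nu(C)-1_C(y)\}$. This function is integrable, lower semicontinuous and bounded below on $U\times\mathscr Y$. Its integral over $A\times\mathscr Y$ is $\mu(A)\nu(C)-\theta(A\times C)$. Lemma 3.1.1 therefore extends (5) to all Borel $A\subset U$.

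Next fix a closed set $A\subset U$, exchange the coordinates, and apply the lemma to $f(x,y)\{\mu(A)-1_A(x)\}$. This extends (5) to all Borel $C\subset V$. By inner regularity, (5) holds for all Borel $A\subset U$ and $C\subset V$, so $\theta=\pi$ on $U\times V$.

Countably many such sets $U\times V$ cover $\{f>0\}$, which carries $\theta$. Hence $\theta\le\pi$, and so $\theta=\pi$. ∎

## 4. Conclusion

The theorem of Pan et al. (2020) follows from two elementary observations: (i) in finite dimensions, a random rectangle captures a fixed fraction of any law on average; and (ii) at an atom, the rectangle can be a single point. The first also shows that Ball Covariance with strictly positive weights characterizes independence for every joint law on finite-dimensional normed spaces, including singular laws.

Two questions are left open here. The constant in Proposition 2.2.1 is very small, and we have not tried to find its best value. We also make no claim for infinite-dimensional laws beyond those in Theorems 2.1.1(b) and 3.1.1.

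## Appendix: Gaussian Reference Measures That Are Not Products

We use standard facts on Gaussian measures (Bogachev 1998) and two classical inequalities. For a centered Gaussian pair $(\xi,\eta)$ in $\mathscr X\times\mathscr Y$, any $r,s>0$ and any $y\in\mathscr Y$,
$$P(\|\xi\|\le r,\ \|\eta\|\le s)\ge P(\|\xi\|\le r)\,P(\|\eta\|\le s)\qquad\text{(Royen 2014)},$$
$$P(\|\eta+y\|\le s)\le P(\|\eta\|\le s)\qquad\text{(Anderson 1955)}.$$
Both pass from finite dimensions to separable spaces, since the norm is a countable supremum of absolute values of linear functionals. The argument in A.1, a correlation inequality followed by a Cameron–Martin shift, is familiar from Onsager–Machlup theory (Shepp and Zeitouni 1992; Bogachev 1998, Section 4.7).

### A.1. Conditioning on a Small Ball

Let $(\xi,\eta)$ have the centered Gaussian law $\gamma$. Apply Gram–Schmidt in $L^2(\gamma_1)$ to a separating sequence of functionals. This gives finitely or countably many $\ell_i\in\mathscr X^*$ such that the $g_i=\ell_i(\xi)$ are independent standard normal variables generating $\sigma(\xi)$ up to null sets. Put $h_i=E[g_i\cdot(\xi,\eta)]$ and $m=E[\eta\mid\xi]$. By martingale convergence,
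$$\sum_{i\le n}g_ih_i=E[(\xi,\eta)\mid g_1,\dots,g_n]\longrightarrow(\xi,m)\quad\text{a.s.}\tag{6}$$
The residual $\eta'=\eta-m$ is jointly Gaussian with the $g_i$ and uncorrelated with them, so it is independent of $(\xi,m)$.

Let $H$ be the linear span of the $h_i$. We claim that
$$\lim_{r\downarrow0}P\big(\|m-b\|>\varepsilon\ \big|\ \|\xi-a\|\le r\big)=0\quad\text{for all }(a,b)\in H,\ \varepsilon>0.\tag{7}$$

First let $(a,b)=0$. The second component of the sum in (6) is $T_n\xi$ for a bounded operator $T_n$. Once $\|T_n\|r\le\varepsilon/2$, Royen's inequality for $(\xi,m-T_n\xi)$ bounds the probability in (7) by $P(\|m-T_n\xi\|>\varepsilon/2)$. This bound tends to $0$ as $n\to\infty$.

Now let $(a,b)=\sum t_ih_i$, a finite sum, and put $\ell=\sum t_i\ell_i$. Shifting each $g_i$ by $t_i$ shows that the law of $(\xi-a,m-b)$ has density
$$(x,y)\longmapsto\exp\Big\{-\ell(x)-\tfrac12\sum t_i^2\Big\}\tag{8}$$
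with respect to the law of $(\xi,m)$. So the probability in (7) is at most $e^{2\|\ell\|r}$ times its value for $(a,b)=0$. This proves (7).

### A.2. Completion of the Proof of Lemma 3.1.1

By Fatou's lemma, $\Psi(x,y)=E\varphi(x,y+\eta')$ is lower semicontinuous and bounded below on $U\times\mathscr Y$. Moreover, $\Phi(\xi)=\Psi(\xi,m)$ almost surely on $\{\xi\in U\}$. For $(a,b)\in H$ with $a\in U$, (7) and the hypothesis of the lemma give
$$\Psi(a,b)\le\liminf_{r\downarrow0}E\big[\Psi(\xi,m)\ \big|\ \|\xi-a\|\le r\big]=0.$$
By (6), $(\xi,m)$ is almost surely a limit of points of $H$. Lower semicontinuity now gives $\Psi(\xi,m)\le0$ almost surely on $\{\xi\in U\}$. ∎

### A.3. Proof of Lemma 3.1.2

The claim is trivial if $\gamma_1$ or $\gamma_2$ is a point mass. Assume otherwise, so that $\mu$ and $\nu$ have no atoms. Translate so that $\gamma$ is centered.

We may also assume $f(0)>0$. To see this, apply A.1 with the whole pair $(\xi,\eta)$ in the role of $\xi$. By (6) and continuity, $f(h)>0$ for some $h$ in the corresponding span. By (8), the translate of $\theta$ by $-h$ has a continuous density with respect to $\gamma$ that is positive at $0$.

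Let $B_r\subset\mathscr X$ and $C_s\subset\mathscr Y$ be the closed balls about the origin. Choose $\delta>0$ so that $f$ is bounded above and away from zero on $B_{2\delta}\times C_{2\delta}$. Then $S_\theta$ and $S_\gamma$ agree in the interior of this set.

Let $\Gamma$ be the closure of $\{(\|x\|,\|y\|):(x,y)\in S_\gamma\}$. Since $S_\gamma$ is a subspace, $\Gamma$ is a sector of the quadrant, and by our assumption it is not contained in an axis. For $(r,s)\in\Gamma\cap(0,\delta]^2$, (1) and (L) show that $B_{\tau r}\times C_{\tau s}$ is balanced for all but countably many $\tau\in(1,2)$. Letting $\tau\downarrow1$ gives
$$\theta(B_r\times C_s)=\mu(B_r)\nu(C_s).\tag{9}$$

If $\Gamma$ were not the whole quadrant, it would have an edge $s=\lambda r$ with $0<\lambda<\infty$. The events $\{\|X\|\le r\}$ and $\{\|Y\|\le\lambda r\}$ would then be almost surely nested. For small $r$, they would also be independent by (9), with both probabilities in $(0,1)$. This is impossible, so (9) holds throughout $(0,\delta]^2$. In particular,
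$$\theta(B_r\times C_s)\,\theta(B_\delta\times C_\delta)=\theta(B_r\times C_\delta)\,\theta(B_\delta\times C_s).$$
The bounds on $f$ now give a constant $M$ such that
$$\gamma(B_r\times C_s)\le M\,\gamma_1(B_r)\,\gamma_2(C_s),\qquad 0<r,s\le\delta.$$

Let $S$ be the support of $\eta'$, a closed subspace. Divide by $\gamma_1(B_r)$, let $r\downarrow0$ using (7), and then apply Anderson's inequality conditionally on $m$. This yields
$$P(\|\eta'\|<s)\le M\,P(\|m+\eta'\|\le s)\le M\,P\{\operatorname{dist}(m,S)\le s\}\,P(\|\eta'\|\le s).$$
Letting $s\downarrow0$ through values that are not atoms of $\|\eta'\|$, we obtain $P(m\in S)\ge1/M$. The Gaussian image of $m$ in $\mathscr Y/S$ thus has an atom at $0$, so $m\in S$ almost surely. The conditional law of $\eta=m+\eta'$ given $\xi$ therefore has support $S$ almost surely. Hence $S_{\gamma_2}=S$ and $S_\gamma=S_{\gamma_1}\times S$. ∎
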